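# The Sample Size for Simultaneous Decorrelation of Matrix Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bilinear transformation of Han, Chen, Zhang and Yao splits a $p\times q$ matrix time series into blocks that are uncorrelated at all lags. Their error bounds suggest that estimating it is as hard as decorrelating a vector series of dimension $\max(p,q)$. We determine the required sample size, up to logarithmic factors, under their distribution-free conditions, which include exponential $\alpha$-mixing and exponential tails for the entries. Suppose that the series is strictly stationary, its vectorization has bounded covariance, the blocks are separated by gaps of the largest possible order, and $\min(p,q)\gtrsim\log\max(p,q)$. Then the required sample size is $\{pq\max(p,q)\}^{1/2}$. For a $d\times d$ series this is $d^{3/2}$, whereas $d$ suffices for a $d$-variate series. The lower bound holds for every estimator. It comes from a 1-dependent series with sub-Gaussian entries, whose latent components are uncorrelated but dependent. The upper bound is attained by an estimator that is computed by eigenanalysis and semidefinite programming, finds the number of blocks, and tolerates tied eigenvalues. We also obtain the sharp exponent under polynomial tails, and a lower bound under polynomial mixing.

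*Keywords:* $\alpha$-mixing; Decorrelation transformation; Matrix time series; Matrix U-statistics; Minimax lower bound.

## 1 Introduction

Consider a $p\times q$ matrix time series $X_t$, observed for $t=1,\dots,T$. Han, Chen, Zhang and Yao (2024), henceforth HCZY, seek invertible matrices $A$ and $B$ such that $B^{-1}X_tA^{-\top}$ falls into blocks that are uncorrelated at all lags. Each block can then be modelled alone. Their method extends the principal component analysis for vector time series of Chang, Guo and Yao (2018). Related transformations appear in Virta and Nordhausen (2017) and Gao (2020).

The theory of HCZY is distribution-free. It uses $\alpha$-mixing, second moment bounds and a tail bound for each entry, and it does not require independent blocks. The error bound for $A$ has leading order $q\{\log(pq)/T\}^{1/2}$, from which HCZY conclude that the problem behaves like a vector problem of dimension $\max(p,q)$. The closest minimax results known to us concern independent components. Auddy and Yuan (2025) treat non-Gaussian sources, and Bi et al. (2026) treat Gaussian sources whose variances change across environments. Neither determines what is possible under the conditions of HCZY.

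We show that the answer depends on the order $\kappa\in[1,p]$ of the largest eigenvalue of $\operatorname{Cov}(\operatorname{vec}X_t)$. The eigen-gap used by HCZY is always $O(\kappa/p)$. Suppose that it has this order, that the series is strictly stationary, and that the mixing coefficients and tails decay exponentially. Then the optimal error for the column transformation is, up to logarithms,
$$
\min\Big\{1,\ \sqrt{\frac qT}+\frac{q\sqrt{p/\kappa}}{T}\Big\}.
$$
Here the grouping of the eigenvectors is given, as in Theorem 1 of HCZY. The resulting sample sizes, without logarithms, are as follows.

| | Strongly correlated rows, $\kappa\asymp p$ | Bounded covariance, $\kappa\asymp1$ |
|---|---|---|
| Required by Theorem 1 of HCZY | $q^2$ | $p^2q^2$ |
| Necessary and sufficient | $q$ | $q\sqrt p$ |

Thus their bound can be improved by polynomial factors. With bounded covariance, however, no improvement reaches the sample size of the vector problem.

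The factor $\sqrt p$ arises as follows. An entrywise tail bound permits shocks of Frobenius norm $\sqrt{pq}$. The whole variance of two latent columns can therefore be carried by shocks that arrive once in $q$ steps, each in a single latent row. We arrange that a row reveals nothing about the transformation until it has been hit twice. By the birthday problem, this takes about $\sqrt p$ shocks. Hiding a signal behind random signs in this way follows the lower bound of Paninski (2008) for testing uniformity.

An eigen-gap of order $\kappa/p$ permits only a bounded number of blocks. We obtain the same rate, in a normalized Frobenius loss, for any number of blocks of unknown sizes. For this we use the gap of a commutator operator, a device from numerical block diagonalization (Maehara and Murota, 2011; see also Cai and Li, 2020). We estimate this operator by multiplying autocovariances from separate parts of the sample, a standard way to remove bias that is also used by Bi et al. (2026). The main work is to bound the error in operator norm without assuming anything about linear combinations of the entries beyond their variances.

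Section 2 describes the model and the estimator. Section 3 states the upper and lower bounds, and Section 4 constructs the least favourable series. The proofs are in the Appendix.

## 2 Methodology

We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the nuclear norm. The space $\mathbb S_q$ of symmetric $q\times q$ matrices carries the trace inner product. We put $[H,V]=HV-VH$, and $M_+$ is the positive part of a symmetric matrix $M$.

### 2.1 Decorrelation transformations

Throughout, $q\ge2$ and $X_t$ is strictly stationary with mean zero. (HCZY ask only for weak stationarity.) The model is
$$
X_t=BU_tA^\top. \tag{1}
$$
The rows of $U_t$ form $n_r$ groups, and its columns form $n_c$ groups of sizes $q_1,\dots,q_{n_c}$. The resulting $n_rn_c$ submatrices are mutually uncorrelated at all lags. We discuss the columns; the rows are handled by transposing $X_t$.

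### 2.2 Normalization and identification

Let $\Sigma=\mathbb E(X_t^\top X_t)/p$ be invertible. As HCZY observe,
$$
A_*=\Sigma^{-1/2}A\{\mathbb E(U_t^\top B^\top BU_t)/p\}^{1/2}=(A_{*1},\dots,A_{*n_c})
$$
is orthogonal, and the series $X_t\Sigma^{-1/2}A_{*j}$ are mutually uncorrelated at all lags. The targets of estimation are the projections $P_j=A_{*j}A_{*j}^\top$. They commute with all the matrices
$$
V_{\tau,i,j}=\Sigma^{-1/2}\,\mathbb E(X_{t+\tau}^\top E_{i,j}X_t)\,\Sigma^{-1/2},
$$
where $E_{i,j}$ is the $p\times p$ matrix unit. Fix $\tau_0\ge1$. Define a matrix $W$ and a self-adjoint operator $\mathcal L$ on $\mathbb S_q$ by
$$
W=\frac1{p^2}\sum_{|\tau|\le\tau_0}\sum_{i,j}V_{\tau,i,j}V_{\tau,i,j}^\top,\qquad
\langle H,\mathcal LH\rangle=\frac1{p^2}\sum_{|\tau|\le\tau_0}\sum_{i,j}\|[H,V_{\tau,i,j}]\|_F^2. \tag{2}
$$
HCZY use the eigenvectors of $W$. Their *eigen-gap* $\Delta$ is the least distance between eigenvalues of $W$ that belong to different blocks. We also use the *commutator gap*
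$$
\gamma=\min\{\langle H,\mathcal LH\rangle:\ \|H\|_F=1,\ H\perp\mathcal S\},\qquad \mathcal S=\operatorname{span}(P_1,\dots,P_{n_c}).
$$

**Remark 1.** A symmetric matrix commutes with a family of matrices exactly when its spectral projections do. Hence $\gamma>0$ if and only if every column segmentation that is uncorrelated up to lag $\tau_0$ arises by merging blocks of the given one. This allows ties among the eigenvalues of $W$. In the completely segmented example of Section 4, $\gamma$ has the largest possible order, while $\Delta=0$ for $q\ge3$.

### 2.3 Estimation

Choose $L\ge1$ and put $\widetilde X_t=X_t\,1\{\|X_t\|_F^2\le pqL\}$. Let $n=\lfloor T/6\rfloor$ and $I_a=\{2an+1,\dots,2an+n\}$ for $a=0,1,2$. For $a=1,2$ and $0\le\tau\le\tau_0$, define
$$
\widehat\Sigma=\frac1{np}\sum_{t\in I_0}\widetilde X_t^\top\widetilde X_t,\qquad
\widehat V^{[a]}_{\tau,i,j}=\widehat\Sigma^{-1/2}\Big(\frac1n\sum_{t\in I_a}\widetilde X_{t+\tau}^\top E_{i,j}\widetilde X_t\Big)\widehat\Sigma^{-1/2},
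$$
and $\widehat V^{[a]}_{-\tau,j,i}=(\widehat V^{[a]}_{\tau,i,j})^\top$. Let $\widehat W$ be the symmetric part of $p^{-2}\sum_{\tau,i,j}\widehat V^{[1]}_{\tau,i,j}(\widehat V^{[2]}_{\tau,i,j})^\top$. Define the self-adjoint operator $\widehat{\mathcal L}$ by
$$
\langle H,\widehat{\mathcal L}H\rangle=\frac1{p^2}\sum_{|\tau|\le\tau_0}\sum_{i,j}\big\langle[H,\widehat V^{[1]}_{\tau,i,j}],[H,\widehat V^{[2]}_{\tau,i,j}]\big\rangle .
$$
Let $\widehat n_c$ be the number of eigenvalues of $\widehat{\mathcal L}$ below a threshold $\lambda_T$. Let $H_1,\dots,H_{\widehat n_c}\in\mathbb S_q$ be corresponding orthonormal eigenvectors, and let $\widehat{\mathcal S}$ be their span.

It remains to extract the individual projections from $\widehat{\mathcal S}$. Consider the convex set
$$
\mathcal K=\big\{\big(\operatorname{tr}(H_aQH_b)\big)_{a,b\le\widehat n_c}:\ 0\preceq Q\preceq I_q\big\}.
$$
For a unit vector $v$ and a projection $R$ on $\mathbb R^{\widehat n_c}$, we use the semidefinite program
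$$
\text{minimize }\ \operatorname{tr}(M-0.01I)_+\quad\text{over } M\in\mathcal K\ \text{ with }\ v^\top Mv\ge0.9,\ \ M\preceq R+0.1I. \tag{3}
$$
Start from $R=I$ and carry out the following steps $\widehat n_c$ times.

1. Take a unit vector $v$ in the range of $R$, and let $M$ solve (3).
2. While the second largest eigenvalue of $M$ exceeds $0.8$, do the following.
   - Let $h,h'$ be two leading orthonormal eigenvectors of $M$. Maximize $f^\top Nf-f'^\top Nf'$ over $N\in\mathcal K$ and over the two pairs $(f,f')=(h,h')$ and $(f,f')=(h+h',h-h')/\sqrt2$.
   - Put $\mu=(f^\top Nf+f'^\top Nf')/2$. Let $v_+$ and $v_-$ be $(N-\mu I)_+f$ and $(\mu I-N)_+f'$, scaled to unit length.
   - Solve (3) for $v_+$ and for $v_-$. Replace $M$ by the solution with the smaller value.
3. Let $h$ be the leading unit eigenvector of $M$, and put $G=\sum_ah_aH_a$. Output a nonzero orthogonal projection $\widehat P$ maximizing $|\langle G,\widehat P\rangle|/\|\widehat P\|_F$. It is found from the ordered eigenvectors of $G$.
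4. Find an element of $\mathcal K$ nearest to $R-hh^\top$ in operator norm. Replace $R$ by its spectral projection for the eigenvalues above $1/2$.

The algorithm reports failure if a step cannot be carried out, or if a pass through Step 2 does not reduce the value by at least a quarter. It therefore solves $O(q\log q)$ semidefinite programs, each of size polynomial in $q$.

We measure the error of the output by
$$
D_{\rm op}=\min_\pi\max_j\|\widehat P_{\pi(j)}-P_j\|,\qquad
D_F=\min_\pi\max_j\frac{\|\widehat P_{\pi(j)}-P_j\|_F}{\sqrt{q_j}},
$$
where $\pi$ ranges over permutations. Both errors are infinite if $\widehat n_c\neq n_c$ or the algorithm fails.

**Proposition 1.** *There are absolute constants $c,C>0$ with the following property. If the orthogonal projections onto $\widehat{\mathcal S}$ and $\mathcal S$ differ by $\varepsilon_0\le c$ in operator norm, then the algorithm succeeds and $D_F\le C\varepsilon_0$.*

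Resetting the error after each extraction, as in Step 4, is an idea from the work of Kitaev (2024) on approximate $C^*$-algebras. We do not force the $\widehat P_j$ to be exactly orthogonal to one another.

## 3 Theoretical properties

Let $\alpha(k)$ be the strong mixing coefficients of $X_t$. The assumptions below are those of HCZY, with the same numbering.

**Assumption 1.** $\alpha(k)\le\exp(-c_0k^{r_1})$, where $c_0>0$ and $0<r_1\le1$.

**Assumption 2.** Each row of $X_t$ has covariance matrix at most $c^*I_q$, and $\Sigma\succeq c_*I_q$ with $c_*>0$.

**Assumption 3.** $\mathbb P(|X_{t,i,j}|\ge x)\le c_1\exp(-c_2x^{r_2})$ for all $i,j$ and $x>0$, where $c_1,c_2>0$ and $0<r_2\le2$.

We index the results by a number $\kappa\in[1,p]$ such that
$$
\|\operatorname{Cov}(\operatorname{vec}X_t)\|\le c^*\kappa. \tag{4}
$$
This is no further restriction, because Assumption 2 implies (4) with $\kappa=p$. The Appendix shows that
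$$
\max(\|W\|,\|\mathcal L\|)\le4(2\tau_0+1)(c^*/c_*)\,\kappa/p. \tag{5}
$$
We therefore write lower bounds on the gaps in the form $g\kappa/p$. A constant $g$ gives the largest possible order.

**Theorem 1.** *Let Assumptions 1 and 2 and condition (4) hold. For $0<\epsilon<1$, put $T_*=T/\{\log(TpqL/\epsilon)\}^{1+2/r_1}$ and*
$$
\eta=\sqrt{\frac{qL}{T_*}}+\sqrt{\frac p\kappa}\,\frac{qL}{T_*}+q\psi(L),\qquad \psi(L)=\max_{i,j}\mathbb E(X_{t,i,j}^2-L/2)_+ .
$$
*There are $c,C>0$, depending only on $c_0,r_1,c_*,c^*,\tau_0$, with the following property. If $0<g\le1$ and $\eta\le cg$, then with probability at least $1-\epsilon$,*
$$
\|\widehat W-W\|+\|\widehat{\mathcal L}-\mathcal L\|\le C\eta\,\kappa/p, \tag{6}
$$
*and both of the following statements hold.*

*(i) If $\Delta\ge g\kappa/p$, the ordered eigenvectors of $\widehat W$, grouped like those of $W$, give $D_{\rm op}\le C\eta/g$.*

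*(ii) If $\gamma\ge g\kappa/p$, the estimator of Section 2.3 with $\lambda_T=g\kappa/(2p)$ gives $\widehat n_c=n_c$ and $D_F\le C\eta/g$.*

**Remark 2.** (i) Under Assumption 3, the choice $L=C\{\log(Tq)\}^{2/r_2}$ gives $q\psi(L)\le1/T$. Up to logarithms, $\eta$ is then $\sqrt{q/T}+q\sqrt{p/\kappa}/T$. In particular, for a vector series ($p=1$) with a constant gap, $q$ observations suffice up to logarithms.

(ii) Theorem 1 of HCZY requires $q\{\log(pq)/T\}^{1/2}\lesssim\Delta$. By (5), this forces $T\gtrsim q^2(p/\kappa)^2$. Inequality (5) also gives $\Delta\lesssim\kappa/\{p(n_c-1)\}$. By contrast, part (ii) allows a constant $g$ even with $q$ blocks.

The lower bound also covers the polynomial conditions of HCZY.

**Assumption 4.** $\alpha(k)\le c_0k^{-r_1}$, where $r_1>1$.

**Assumption 5.** $\mathbb P(|X_{t,i,j}|\ge x)\le c_1x^{-2r_2}$ for all $i,j$ and $x>0$, where $r_2>1$.

Put $\zeta=\zeta_1\zeta_2$, where
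$$
\zeta_1=\begin{cases}1&\text{under Assumption 1},\\ 1+1/r_1&\text{under Assumption 4},\end{cases}\qquad
\zeta_2=\begin{cases}1&\text{under Assumption 3},\\ r_2/(r_2-1)&\text{under Assumption 5}.\end{cases}
$$

**Theorem 2.** *Choose one of Assumptions 1 and 4, and one of Assumptions 3 and 5. There are values of $c_0,c_1,c_2$, depending only on $r_1,r_2$, and an absolute constant $c>0$ for which the following holds. Let $p,T\ge1$, $q\ge2$, $\kappa\in[1,p]$ and $0<g\le1/144$. Let $\mathcal F$ be the class of models (1) that satisfy the two chosen assumptions, Assumption 2 and (4), with $c_*=1$ and $c^*=4$. Put*
$$
\varrho=\min\Big\{1,\ \sqrt{\frac{q^\zeta}{gT}}+\frac{q^\zeta\sqrt{p/\kappa}}{gT}\Big\}.
$$

*(i) For every estimator, some model in $\mathcal F$ with $n_c=2$ and $\Delta\ge g\kappa/p$ has $\mathbb P(D_{\rm op}\ge c\varrho)\ge1/4$. This remains true if the grouping of the ordered eigenvalues of $W$ is known.*

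*(ii) Let $p/\kappa\ge40\log q$. For every estimator, some model in $\mathcal F$ with $n_r=p$, $n_c=q$ and $\gamma\ge g\kappa/p$ has $\mathbb P(D_F\ge D_{\rm op}\ge c\varrho)\ge1/4$.*

*(iii) If moreover $\kappa=1$ and $q\ge1+40\log p$, the model in (ii) can be chosen so that $X_t^\top$ satisfies the same assumptions and has commutator gap at least $g/q$.*

Together, the two theorems give the sample size for the simultaneous problem.

**Theorem 3.** *Fix $0<g\le1/144$, and let $\min(p,q)\ge1+40\log\max(p,q)$. Consider the models (1) for which $X_t$ and $X_t^\top$ satisfy Assumptions 1, 2 and 3 (respectively 1, 2 and 5) and condition (4) with $\kappa=1$, with the constants of Theorem 2. Require the column and row commutator gaps to be at least $g/p$ and $g/q$. Put*
$$
T_0=\max(p,q)^{\zeta_2}\,\min(p,q)^{1/2}.
$$
*Along any sequence of $(p,q,T)$, the two segmentations cannot both be estimated consistently in $D_F$, uniformly over this class, unless $T/T_0\to\infty$. The estimator of Section 2.3, with suitable $L$ and $\lambda_T$, is uniformly consistent for both if*
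$$
\frac{T}{T_0\{\log(Tpq)\}^{1+2/r_1+2/r_2}}\to\infty .
$$

Under exponential tails, $T_0$ is the geometric mean of $\max(p,q)$ and the vectorized dimension $pq$.

**Remark 3.** (i) Under Assumptions 1–3, the rates in Theorems 1 and 2 agree up to logarithms when $g$ is fixed. They also agree for all $g\le1/144$ when $T\le pq/\kappa$. For larger $T$ and $g\to0$, they may differ by a further factor of at most $g^{-1/2}$.

(ii) Under Assumptions 4 and 5, $\zeta=\beta_3/(\beta_3-1)$, where $\beta_3=r_2(r_1+1)/(r_1+r_2)$ is the exponent in Theorem 2 of HCZY. The condition $qT^{1/\beta_3-1}\to0$, which their bound needs, is thus necessary for every estimator. We do not prove a matching upper bound under polynomial mixing.

## 4 A least favourable example

**Example 1.** Put
$$
m=\lceil p/\kappa\rceil,\qquad \delta=2\sqrt g\le1/6,\qquad \nu=q^{-\zeta_2},\qquad b=\nu^{1-\zeta_1},
$$
so that $b/\nu=q^\zeta$. In the main case, $m=p$, $\nu=1/q$ and $b=1$. The parameters are an angle $\theta\in[0,\pi/4]$ and signs $s_{ik}=\pm1$ for $i\le m$ and $k\ne2$. Set $s_{i2}=0$.

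Write $v_\omega=(\cos\omega,\sin\omega)^\top$ and $c_\theta(\omega)=1+2\cos(2\omega-2\theta)$. For $\omega$ uniform on $\{0,\pi/3,2\pi/3\}$, the double-angle formulas give
$$
\mathbb E\,v_\omega v_\omega^\top=I_2/2,\qquad \mathbb E\,c_\theta(\omega)v_\omega v_\omega^\top=v_\theta v_\theta^\top. \tag{7}
$$

A random *mark* is empty with probability $1-\nu$. Otherwise it is a triple $(i,\omega,e)$. The row $i\le m$ and the angle $\omega$ are independent and uniform, and the *echo* $e=\pm1$ has conditional mean $\delta s_{i1}c_\theta(\omega)$. Let $\xi_t$ be the stationary chain that draws a fresh mark with probability $1/b$ at each step, and otherwise keeps its mark.

Let $\sigma_t$ be independent fair signs, independent of this chain. If $\xi_t=(i,\omega,e)$, put $e_t=e$, and let $J_t$ be the $m\times2$ matrix whose only nonzero row is the $i$th, equal to $\sigma_t\sqrt{p/\nu}\,v_\omega^\top$. If $\xi_t$ is empty, put $e_t=0$ and $J_t=0$.

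Assemble a $p\times q$ matrix $Z_t$ from three independent parts.

- The upper left $m\times2$ corner is $J_t+e_{t-1}J_{t-1}$.
- The entries with $i\le m$ and $k\ge3$ are independent Gaussian MA(1) series with variance $p/m$ and lag-one autocorrelation $\delta s_{ik}$.
- The remaining $p-m$ rows are standard Gaussian white noise.

Let $F_d$ be the $d\times d$ Hartley matrix, with entries $\{\cos(2\pi jk/d)+\sin(2\pi jk/d)\}/\sqrt d$. It is orthogonal, and its entries are bounded by $\sqrt{2/d}$. The observed series is
$$
X_t=F_pZ_tF_q^\top .
$$
With $R_\theta=(v_\theta,v_{\theta+\pi/2})\oplus I_{q-2}$, this is model (1) with $B=F_p$, $A=F_qR_\theta$ and $U_t=Z_tR_\theta$.

To check the block structure, note that distinct rows of the corner are uncorrelated at all lags. By (7), its $i$th row has covariance $(p/m)I_2$, lag-one autocovariance $(p/m)\delta s_{i1}v_\theta v_\theta^\top$, and zero autocovariance at higher lags. Hence all $pq$ entries of $U_t$ are mutually uncorrelated at all lags. For $i\le m$, entry $(i,k)$ has variance $p/m$ and lag-one autocorrelation $\delta s_{ik}$.

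**Remark 4.** Here $B$ is known, and $A$ is known up to one angle. The difficulty does not come from the autocovariances. Replace the corner by a Gaussian series with the same autocovariances, and let $z_{t,i}\in\mathbb R^2$ be its standardized rows. They are independent across $i$, and Isserlis' formula gives
$$
\mathbb E\{(z_{1,i}^\top z_{2,i})\,z_{2,i}z_{1,i}^\top\}=I_2+2\delta^2v_\theta v_\theta^\top .
$$
Averaging over $i$ then estimates $v_\theta v_\theta^\top$ with error $O_{\mathbb P}(g^{-1}m^{-1/2})$ from only two observations.

## Appendix: Proofs

For a random matrix $R$, write $\|R\|_{(k)}=(\mathbb E\|R\|^k)^{1/k}$. We use the following known results.

**(a) Matrix Rosenthal inequality.** For i.i.d. $d_1\times d_2$ matrices $R,R_1,\dots,R_n$ and an even integer $k\ge\log\max(n,d_1+d_2)$,
$$
\Big\|\frac1n\sum_t(R_t-\mathbb ER)\Big\|_{(k)}\le C\sqrt{\frac kn}\,\max\big(\|\mathbb ERR^\top\|,\|\mathbb ER^\top R\|\big)^{1/2}+C\frac kn\|R\|_{(k)}. \tag{8}
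$$
This follows from Theorem A.1 of Chen, Gittens and Tropp (2012), in the form of Lemma 3.1 of Minsker and Wei (2019). Apply it to the self-adjoint dilation and use $n^{1/k}\le e$.

**(b) Davis–Kahan theorem.** Let $P,P'$ be spectral projections of symmetric matrices $M,M'$ for two sets at distance at least $d$. Then $\|PP'\|\le\pi\|M-M'\|/(2d)$ (Bhatia, 1997, Section VII.3).

**(c) Square roots.** For $M,M'\succeq0$, $\|M^{1/2}-M'^{1/2}\|\le\|M-M'\|^{1/2}$ (Bhatia, 1997, Section X.1).

**(d) Covariance inequality.** A function of $(X_s)_{s\le t}$ and a function of $(X_s)_{s\ge t+k}$, both with values in $[-1,1]$, have covariance at most $4\alpha(k)$ in absolute value (Ibragimov, 1962).

### Proof of Proposition 1

By the principal angle decomposition, $\mathcal S$ has an orthonormal basis $(H_a^0)$ such that $\|\sum_ah_a(H_a-H_a^0)\|_F\le\sqrt2\,\varepsilon_0\|h\|$ for all $h$. Let $u_j$ be the coordinate vector of $P_j/\sqrt{q_j}$ in this basis. The $u_j$ are orthonormal, and
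$$
\big(\operatorname{tr}(H_a^0QH_b^0)\big)_{a,b}=\sum_j\frac{\operatorname{tr}(QP_j)}{q_j}u_ju_j^\top .
$$
Put $\varepsilon=2\sqrt2\,\varepsilon_0$ and $D(w)=\sum_jw_ju_ju_j^\top$. It follows that every element of $\mathcal K$ is within $\varepsilon$ in operator norm of some $D(w)$ with $w\in[0,1]^{n_c}$, and conversely. Also, $0\preceq M\preceq I$ for $M\in\mathcal K$.

We use coordinates in the basis $(u_j)$, and write $D_S$ for the coordinate projection onto a set $S$. All $O(\cdot)$ constants below are absolute, and $\varepsilon$ is sufficiently small. Let $J$ be the set of indices not yet extracted. We show inductively that $\|R-D_J\|\le2\varepsilon$, which is true at the start.

*Feasibility.* Suppose $v$ is within $O(\sqrt\varepsilon)$ of a vector supported on $S\subset J$. An element of $\mathcal K$ within $\varepsilon$ of $D_S$ is then feasible in (3), with value at most $|S|$. In particular, the value in Step 1 is at most $n_c$. Every feasible value is at least $0.89$.

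*Progress.* Let $M$ be feasible, with value $\phi$ and $\|M-D(w)\|\le\varepsilon$. Put $S=\{j:w_j\ge0.7\}$. The constraint $M\preceq R+0.1I$ gives $S\subset J$, and Weyl's inequality gives $\phi\ge2|S|/3$.

In Step 2, the eigenvalue $\lambda$ of $h$ exceeds $0.8$, and $\|(D(w)-\lambda I)h\|\le\varepsilon$. Thus the part of $h$ outside $S$ has norm at most $10\varepsilon$. The same holds for $h'$.

The two choices of $ff^\top-f'f'^\top$ have trace zero and nuclear norm two. Their diagonals are $h_j^2-h_j'^2$ and $2h_jh_j'$, and
$$
\sum_j\big(|h_j^2-h_j'^2|+2|h_jh_j'|\big)\ge\sum_j(h_j^2+h_j'^2)=2.
$$
For one choice, the positive diagonal entries therefore sum to at least $1/2$. The maximum in Step 2 is at least $1/2-2\varepsilon\ge0.4$. Consequently $(N-\mu I)_+f$ and $(\mu I-N)_+f'$ both have norm at least $0.2$.

Let $\|N-D(w')\|\le\varepsilon$. By (c) and the formula $2M_+=M+(M^2)^{1/2}$, replacing $N$ by $D(w')$ changes these two vectors by $O(\sqrt\varepsilon)$. Hence $v_\pm$ is within $O(\sqrt\varepsilon)$ of a vector supported on $S_\pm=\{j\in S:\pm(w_j'-\mu)>0\}$. These two sets are disjoint, so the new value is at most $|S|/2\le3\phi/4$. Step 2 therefore terminates without failure.

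*Extraction.* The leading eigenvalue of $M$ is now at least $0.9$, and all others are at most $0.8$. By Weyl's inequality and (b), $h$ is within $O(\varepsilon)$ of $\pm u_j$ for some $j\in S\subset J$. So $G$ is within $O(\varepsilon)$ of $\pm P_j/\sqrt{q_j}$ in Frobenius norm.

Let $\widehat q$ be the rank of $\widehat P$. By its maximality, $\widehat P/\sqrt{\widehat q}$ is also within $O(\varepsilon)$ of $G$ or $-G$. Since $\operatorname{tr}(\widehat PP_j)\ge0$, we obtain $\operatorname{tr}(\widehat PP_j)\ge\{1-O(\varepsilon^2)\}\sqrt{\widehat qq_j}$. This trace is at most $\min(\widehat q,q_j)$, so it is at least $\{1-O(\varepsilon^2)\}\max(\widehat q,q_j)$. Thus
$$
\|\widehat P-P_j\|_F^2=\widehat q+q_j-2\operatorname{tr}(\widehat PP_j)=O(\varepsilon^2)\,q_j .
$$

*Reset.* The element of $\mathcal K$ found in Step 4 is within $O(\varepsilon)$ of $D_{J\setminus\{j\}}$. It is also within $\varepsilon$ of some $D(w'')$. The entries of $w''$ must be at least $0.9$ on $J\setminus\{j\}$ and at most $0.1$ elsewhere. By (b), the new $R$ is within $\pi\varepsilon/\{2(0.8-\varepsilon)\}\le2\varepsilon$ of $D_{J\setminus\{j\}}$. This completes the induction. ∎

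### Two lemmas

For random vectors $y,x$, the Cauchy–Schwarz inequality applied to $\mathbb E\,y^\top Mx$ gives
$$
\|\mathbb E\,yx^\top\|_F^2\le\mathbb E\|y\|^2\;\|\mathbb E\,xx^\top\|. \tag{9}
$$
For a pair $z=(Y,X)$ of $p\times d$ matrices, put $y=\operatorname{vec}Y$ and $x=\operatorname{vec}X$. Define a linear map on $\mathbb S_d$ by
$$
\Phi_zH=\operatorname{vec}(YH)\,x^\top-y\operatorname{vec}(XH)^\top=[H\otimes I_p,\ yx^\top].
$$
The entries of $\Phi_zH$ are exactly those of the $p^2$ matrices $[H,Y^\top E_{i,j}X]$. Put
$$
K(z,z')=\tfrac12(\Phi_z^*\Phi_{z'}+\Phi_{z'}^*\Phi_z),\qquad \Phi=\mathbb E\Phi_z .
$$

**Lemma 1.** *Let $1\le\kappa\le p$. Suppose that for $Z=X$, for $Z=Y$, and for all fixed $M$,*
$$
\|Z\|_F^2\le\Lambda,\qquad \mathbb E\langle Z,M\rangle^2\le\kappa\|M\|_F^2,\qquad \mathbb EZ^\top Z\preceq pI_d .
$$
*Let $z_1,\dots,z_{n_1},z_1',\dots,z_{n_2}'$ be independent copies of $z$. Let $k\ge\log(2p^2d^4n_1n_2)$ be even, and put*
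$$
u=\frac{k}{\min(n_1,n_2)},\qquad \rho=\sqrt{\frac{u\Lambda}p}+\frac{u\Lambda}{\sqrt{\kappa p}}.
$$
*Then, for an absolute constant $C$,*
$$
\Big\|\frac1{n_1n_2}\sum_{t,s}K(z_t,z_s')-\Phi^*\Phi\Big\|_{(k)}\le C\kappa p\,(\rho+\rho^2).
$$

*Proof.* We iterate (8), in the manner of Minsker and Wei (2019). Throughout, $H$ and $G$ have unit Frobenius norm unless stated otherwise, $z'=(Y',X')$ is an independent copy of $z$, and $\mathbb E'$ integrates over $z'$ only.

*Step 1: elementary bounds.* The definition gives
$$
\|\Phi_zH\|_F\le\|\Phi_zH\|_1\le\sqrt\Lambda(\|YH\|_F+\|XH\|_F),\qquad
\|\Phi_z^*M\|_F\le\sqrt\Lambda(\|Mx\|+\|M^\top y\|).
$$
Therefore
$$
\|\Phi_zH\|_1\le2\Lambda,\qquad \mathbb E\|\Phi_zH\|_1^2\le4p\Lambda,\qquad \mathbb E\|\Phi_z^*M\|_F^2\le4\kappa\Lambda\|M\|_F^2. \tag{10}
$$
From $\|\mathbb Eyx^\top\|\le\kappa$ and (9), we also have
$$
\|\Phi H\|\le2\kappa,\qquad \|\Phi H\|_F\le2\sqrt{\kappa p}. \tag{11}
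$$
The first of these implies $\|\Phi^*M\|_F\le2\kappa\|M\|_1$ by duality. Put $K_1(z)=\mathbb E'K(z,z')=\frac12(\Phi_z^*\Phi+\Phi^*\Phi_z)$. Combining (10) and (11) yields
$$
\|K_1\|\le4\kappa\Lambda,\quad \|\mathbb EK_1^2\|\le16\kappa^2p\Lambda,\quad \|K\|\le4\Lambda^2,\quad \|\mathbb EK^2\|\le16\kappa p\Lambda^2. \tag{12}
$$

*Step 2: two further bounds on the kernel.* Expanding the inner product,
$$
\begin{aligned}
\langle\Phi_zH,\Phi_{z'}G\rangle={}&\langle YH,Y'G\rangle\langle X,X'\rangle+\langle Y,Y'\rangle\langle XH,X'G\rangle\\
&-\langle YH,Y'\rangle\langle X,X'G\rangle-\langle Y,Y'G\rangle\langle XH,X'\rangle .
\end{aligned}\tag{13}
$$
Its absolute value is at most
$$
\Lambda\big(|\langle X,X'\rangle|+|\langle Y,Y'\rangle|+|\langle YH,Y'\rangle|+|\langle XH,X'\rangle|\big).
$$
This expression does not involve $G$. It is symmetric in $z,z'$ because $H$ is symmetric, so it bounds $\|K(z,z')H\|_F$. Given $z$, each of its four inner products has second moment at most $\kappa\Lambda$. Hence
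$$
\|\mathbb E'K(z,z')^2\|\le16\kappa\Lambda^3. \tag{14}
$$

Next let $f,h$ be $\mathbb S_d$-valued functions with $\mathbb E\|f(z)\|_F^2=\mathbb E\|h(z)\|_F^2=1$. We claim that
$$
|\mathbb E\langle f(z),K(z,z')h(z')\rangle|\le4\sqrt{\kappa p}\,\Lambda. \tag{15}
$$
The last bound in (10) gives $\|\mathbb E\Phi_zf(z)\|_F\le2\sqrt{\kappa\Lambda}$ by duality, and likewise for $h$. By independence, $|\mathbb E\langle\Phi_zf(z),\Phi_{z'}h(z')\rangle|\le4\kappa\Lambda$.

For the other half of $K$, use the identity (13) with $H=h(z')$ and $G=f(z)$. Its first term is bounded by the product of
$$
\|Yh(z')\|_F\qquad\text{and}\qquad\sqrt\Lambda\,\|f(z)\|_F\,|\langle X,X'\rangle|.
$$
Integrating first over $z$, the first factor has second moment at most $p$. Integrating first over $z'$, the second has second moment at most $\kappa\Lambda^2$. This term thus contributes at most $\sqrt{\kappa p}\,\Lambda$, and so does the second term.

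The third term equals $\langle Y,Y'h(z')\rangle\langle Xf(z),X'\rangle$ up to sign. Each factor has second moment at most $\kappa\Lambda$, so it contributes at most $\kappa\Lambda$. The fourth term is treated in the same way. Since $\kappa\le p$, (15) follows.

*Step 3: concentration.* Put $S(z')=n_1^{-1}\sum_t\{K(z_t,z')-K_1(z')\}$. The difference in the lemma equals
$$
\frac1{n_1}\sum_t\{K_1(z_t)-\mathbb EK\}+\frac1{n_2}\sum_s\{K_1(z_s')-\mathbb EK\}+\frac1{n_2}\sum_s\{S(z_s')-\mathbb E'S(z')\}.
$$
By (8) and (12), the first two sums have $\|\cdot\|_{(k)}$ at most $C(\kappa\sqrt{up\Lambda}+u\kappa\Lambda)$. Apply (8) to the third sum conditionally on the $z_t$. Its norm is at most
$$
C\sqrt u\,\big\|\,\|\mathbb E'S(z')^2\|^{1/2}\big\|_{(k)}+Cu\,\|S(z')\|_{(k)}. \tag{16}
$$
Conditionally on $z'$, (8), (12) and (14) give
$$
\|S(z')\|_{(k)}\le C\big(\sqrt{u\kappa\Lambda^3}+u\Lambda^2\big).
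$$

For the first term of (16), let $R_z$ map $H$ to the function $z'\mapsto K(z,z')H$, regarded as an element of $L_2$. Its range lies in the space of $\mathbb S_d$-valued functions that are bilinear in $(Y',X')$, which has dimension at most $p^2d^4$. We have
$$
\|\mathbb E'S(z')^2\|^{1/2}=\Big\|\frac1{n_1}\sum_t(R_{z_t}-\mathbb ER_z)\Big\|.
$$
By (14), $\|R_z\|\le4\sqrt{\kappa\Lambda^3}$. By (12), $\|\mathbb ER_z^*R_z\|\le16\kappa p\Lambda^2$. Since $R_z^*h=\mathbb E'K(z,z')h(z')$, (15) gives the same bound for $\|\mathbb ER_zR_z^*\|$. Another use of (8) bounds (16) by
$$
C\big(u\sqrt{\kappa p}\,\Lambda+u^{3/2}\sqrt\kappa\,\Lambda^{3/2}+u^2\Lambda^2\big).
$$
Denote the two summands of $\rho$ by $\rho_1,\rho_2$. The five terms obtained are, up to constants, $\kappa p$ times $\rho_1,\rho_1^2,\rho_2,\rho_1\rho_2$ and $\rho_2^2$. ∎

The matrix Bernstein inequality of Banna, Merlevède and Youssef (2016) requires $\beta$-mixing. Under $\alpha$-mixing we compare trace moments instead.

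**Lemma 2.** *Let $\xi=(\xi_1,\xi_2,\dots)$ be finitely many functions of successive stretches of the series, any two of which are at least $b$ apart. Let $\xi^*$ have independent components with the same marginal laws. Let $F(\xi)$ be a symmetric $D\times D$ matrix. Suppose each entry is a linear combination of products of at most three $[-1,1]$-valued functions of single components, with absolute coefficients summing to at most $M$. Then for even $k$,*
$$
\mathbb E\|F(\xi)\|^k\le D\,\mathbb E\|F(\xi^*)\|^k+12k(DM)^k\alpha(b).
$$

*Proof.* We have $\|F\|^k\le\operatorname{tr}F^k\le D\|F\|^k$. The trace expands into products, each involving at most $3k$ components, with absolute coefficients summing to at most $(DM)^k$. By repeated use of (d), the expectation of each product changes by at most $12k\alpha(b)$ when $\xi$ is replaced by $\xi^*$. ∎

### Proof of (5) and Theorem 1

*Reduction to one operator.* Append a zero column to the normalized series, so that $d=q+1$ and each $V_{\tau,i,j}$ becomes $V_{\tau,i,j}\oplus0$. Let $\mathcal L^+$ be the resulting operator on $\mathbb S_{q+1}$. Its compression to $\mathbb S_q\oplus0$ is $\mathcal L$. Moreover, since $V_{\tau,i,j}^\top=V_{-\tau,j,i}$,
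$$
H=\frac1{\sqrt2}\begin{pmatrix}0&a\\a^\top&0\end{pmatrix}\quad\text{gives}\quad \|H\|_F=\|a\|,\qquad\langle H,\mathcal L^+H\rangle=a^\top Wa .
$$
The same identities hold for the estimates. It suffices to prove (5) and (6) for $\mathcal L^+$. We leave the zero column implicit.

Put $S=\Sigma^{-1/2}$ and $\Gamma_0=\mathbb E\operatorname{vec}(X_{t+\tau}S)\operatorname{vec}(X_tS)^\top$. For $\|H\|_F=1$, lag $\tau$ contributes $p^{-2}Q(\Gamma_0)$ to $\langle H,\mathcal L^+H\rangle$, where
$$
Q(\Gamma)=\|[H\otimes I_p,\Gamma]\|_F^2 .
$$
By (9), $Q(\Gamma_0)\le4(c^*/c_*)\kappa p$, which proves (5). Opposite lags contribute equally, so from now on we fix $0\le\tau\le\tau_0$.

*Stochastic error.* Let $\widehat S$ be the inverse square root of $\widehat\Sigma$ after its eigenvalues have been raised to at least $c_*/2$. We work with $\widehat S$, and show below that it equals $\widehat\Sigma^{-1/2}$ on the relevant event. Put $z_t=(\widetilde X_{t+\tau}\widehat S,\widetilde X_t\widehat S)$. Lag $\tau$ contributes to $p^2\widehat{\mathcal L}^+$ the average of $K(z_t,z_s)$ over $I_1\times I_2$.

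Let $\Phi$ be the mean of $\Phi_{z_t}$ computed with $\widehat S$ treated as a fixed matrix. For each such fixed matrix, $z_t$ satisfies the conditions of Lemma 1 after division by $(2c^*/c_*)^{1/2}$, with $\Lambda=pqL/c^*$.

Put $\ell=\log(TpqL/\epsilon)$, and let $k$ be the least even integer above a large multiple of $\ell$. Let $b=\lceil C'\ell^{2/r_1}\rceil$, where $C'$ is chosen below. If $c$ is small enough, then $\eta\le c$ implies $n\ge2(b+\tau_0)$. Split $I_1$ and $I_2$ into residue classes modulo $b+\tau_0$. For one pair of classes, let $F$ be the average of $K(z_t,z_s)-\Phi^*\Phi$.

Apply Lemma 2 to $F$, taking as components $\widehat S$ and the pairs $(\widetilde X_{t+\tau},\widetilde X_t)$ for $t$ in the two classes. The entries of $F$ are polynomials of bounded degree in these bounded variables. Each monomial involves at most three components, and $\log(DM)\le C\ell$. For large $C'$, Assumption 1 therefore gives
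$$
12k(DM)^k\alpha(b)\le T^{-k}.
$$
For the independent version, condition on $\widehat S$ and use Lemma 1, with $u\le C/T_*$. Since $D^{1/k}\le e$, this gives $\|F\|_{(k)}\le C\kappa p\eta$. The full average is a convex combination of the averages over pairs of classes. Thus
$$
\Big\|\frac1{n^2}\sum_{t\in I_1,\,s\in I_2}K(z_t,z_s)-\Phi^*\Phi\Big\|_{(k)}\le C\kappa p\,\eta. \tag{17}
$$

The matrix $\widetilde X_t^\top\widetilde X_t/p$ has norm at most $qL$, and its expected square has norm at most $c^*qL$. The same argument, with (8) in place of Lemma 1, gives $\|\widehat\Sigma-\mathbb E\widehat\Sigma\|_{(k)}\le C\eta$. By Markov's inequality, this bound and (17) for all $\tau$ hold for the operator norms themselves, with a larger $C$, on an event of probability at least $1-\epsilon$.

*Bias.* We have $x1\{x>L\}\le2(x-L/2)_+$. Apply this to the average of the $X_{t,i,j}^2$ and use Jensen's inequality to obtain
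$$
\beta:=\mathbb E\|X_t\|_F^2\,1\{\|X_t\|_F^2>pqL\}\le2pq\,\psi(L)\le2p\eta .
$$
Hence $\|\mathbb E\widehat\Sigma-\Sigma\|\le2\eta$. On our event, $\widehat S=\widehat\Sigma^{-1/2}$ and $\|\widehat S-S\|\le C\eta$.

Let $\Gamma_1$ be $\Gamma_0$ with $X$ replaced by $\widetilde X$. Let $\Gamma_2$ be $\Gamma_1$ with $S$ replaced by the fixed matrix $\widehat S$. Then $\langle H,\Phi^*\Phi H\rangle=Q(\Gamma_2)$.

If either of $X_t,X_{t+\tau}$ is truncated, the product of their Frobenius norms is at most the squared norm of a truncated one. So $\|\Gamma_0-\Gamma_1\|_1\le C\beta$. Also $\|\Gamma_0\|+\|\Gamma_1\|\le C\kappa$. Therefore
$$
|Q(\Gamma_0)-Q(\Gamma_1)|\le4\|\Gamma_0-\Gamma_1\|_1\|\Gamma_0+\Gamma_1\|\le C\kappa p\,\eta .
$$
For fixed matrices $G_1,G_2$, (9) gives
$$
\|\mathbb E\operatorname{vec}(\widetilde X_{t+\tau}G_1)\operatorname{vec}(\widetilde X_tG_2)^\top\|_F\le c^*\sqrt{\kappa p}\,\min\big(\|G_1\|_F\|G_2\|,\ \|G_1\|\|G_2\|_F\big).
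$$
The commutators of $H\otimes I_p$ with $\Gamma_1$ and $\Gamma_2$ thus have Frobenius norm at most $C\sqrt{\kappa p}$, and differ by at most $C\sqrt{\kappa p}\,\|\widehat S-S\|$. Hence $|Q(\Gamma_1)-Q(\Gamma_2)|\le C\kappa p\eta$. Summing over the lags and dividing by $p^2$ proves (6).

*Conclusions.* Part (i) follows from (6), Weyl's inequality and (b). In part (ii), $\mathcal L$ has kernel $\mathcal S$, and its other eigenvalues are at least $g\kappa/p$. For small $c$, exactly $n_c$ eigenvalues of $\widehat{\mathcal L}$ lie below $\lambda_T$. By (b), the projections onto $\widehat{\mathcal S}$ and $\mathcal S$ differ by at most $C\eta/g$. Proposition 1 completes the proof. ∎

### Proof of Theorem 2

We use Example 1.

*Moments and tails.* The entries of $Z_t$ are contemporaneously uncorrelated, with variance $p/m$ in the first $m$ rows and variance one in the others. Hence $\|\operatorname{Cov}(\operatorname{vec}X_t)\|=p/m\le\kappa$, and $\Sigma=\varsigma I_q$ with $\varsigma=2-m/p\in[1,2]$. The squared entries of $F_p$ are at most $2/p$, so each row of $X_t$ has covariance at most $4I_q$.

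Each entry of $X_t$ is a centred Gaussian variable of variance at most $4$, plus at most two shock terms. Each shock term is bounded by $\sqrt{8/(\nu q)}$ and is nonzero with probability at most $\nu$. Therefore
$$
\mathbb P(|X_{t,i,j}|\ge x)\le2e^{-x^2/32}+2\nu\,1\{x\le12(\nu q)^{-1/2}\}.
$$
For $\nu=1/q$, this gives Assumption 3. For $\nu=q^{-r_2/(r_2-1)}$, we have $\nu(\nu q)^{-r_2}=1$, which gives Assumption 5.

*Mixing.* Adjoin to $\xi_t$ the sign $\sigma_t$ and the Gaussian innovations at time $t$. This gives a stationary Markov chain, and $X_t$ is a function of its states at times $t-1$ and $t$. Two independent marks differ with probability at most $2\nu$. The expected total variation distance between the $k$-step transition law and the stationary law is therefore at most $2\nu(1-1/b)^k$. Thus
$$
\alpha(1)\le1/4,\qquad \alpha(k)\le2\nu(1-1/b)^{k-1}\quad(k\ge2).
$$
For $b=1$, the series is 1-dependent and Assumption 1 holds with $c_0=1$. For $b=\nu^{-1/r_1}$, we get $\alpha(k)\le C_{r_1}\nu(b/k)^{r_1}=C_{r_1}k^{-r_1}$, which is Assumption 4.

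*Gaps.* The quantities in (2) do not change when $X_t$ is multiplied on the left by an orthogonal matrix. From the autocovariances of $U_t$, the $k$th column of $A$ is an eigenvector of $W$ with eigenvalue $\lambda+2\delta^2\|s_{\cdot k}\|^2/(\varsigma m)^2$, where $\lambda$ does not depend on $k$. Likewise,
$$
\langle H,\mathcal LH\rangle=\frac{2\delta^2}{\varsigma^2m^2}\sum_{k,l}\|s_{\cdot k}-s_{\cdot l}\|^2\,(A^\top HA)_{kl}^2 . \tag{18}
$$
For (i), take column 2 as one block and all other columns as the other. The first block always carries the smallest eigenvalue of $W$. Since $m\le2p/\kappa$, for every choice of signs
$$
\Delta=\frac{2\delta^2}{\varsigma^2m}\ge\frac{2g}{m}\ge\frac{g\kappa}p .
$$

For (ii), take every row and every column as a block. By (18), $\gamma\ge g\kappa/p$ whenever $\|s_{\cdot k}-s_{\cdot l}\|^2\ge m$ for all $k\neq l$. This inequality is automatic when one of the indices is 2. Give the signs the uniform prior. By Hoeffding's inequality, the condition fails with probability at most $q^2e^{-m/8}/2\le1/16$.

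In (iii), $\operatorname{Cov}(\operatorname{vec}X_t)=I$, so $X_t^\top$ satisfies the same assumptions. The row gap is $2\delta^2q^{-2}\min_{i\ne i'}\|s_{i\cdot}-s_{i'\cdot}\|^2$. The minimum is at least $q-1$, except with probability at most $p^2e^{-(q-1)/8}/2\le1/16$. The row gap is then at least $g/q$.

In all three parts, the signs thus give a model of the required class with prior probability at least $7/8$.

*Information in one row.* Let $\overline{\mathbb P}_\theta$ be the law of $X_1,\dots,X_T$, averaged over the uniform prior on the signs. The data are a fixed function of $\xi_0,\dots,\xi_T$ and of independent variables whose law does not involve $\theta$.

Condition on the times at which marks are drawn, including time zero, and on all components of these marks except the echoes. The law of this information involves neither $\theta$ nor the signs. Let $n_i$ be the number of nonempty draws in row $i$. The echoes of different rows are conditionally independent. In a row with $n$ draws, at angles $\omega_1,\dots,\omega_n$, their density relative to the uniform law on $\{\pm1\}^n$ is
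$$
f_\theta(e)=\frac12\sum_{s=\pm1}\prod_{h=1}^n\{1+s\delta c_\theta(\omega_h)e_h\}
=\sum_{S\subset\{1,\dots,n\},\ |S|\text{ even}}\delta^{|S|}\prod_{h\in S}c_\theta(\omega_h)e_h .
$$
We claim that
$$
\mathrm{KL}(f_\theta\,\|\,f_0)\le C\theta^2\min\{\delta^2(n-1)_+,\ \delta^4n(n-1)\}. \tag{19}
$$
For $n\le1$, both densities equal one. Let $n\ge2$, and note that $|\delta c_\theta|\le1/2$ and $|c_\theta-c_0|\le4\theta$. By convexity, the divergence is at most its average value with $s$ given, which is at most $Cn\delta^2\theta^2$. This proves (19) when $n\delta^2\ge1$.

When $n\delta^2<1$, the arithmetic–geometric mean inequality gives $f_0\ge(1-9\delta^2)^{n/2}\ge e^{-9}$. Bounding the divergence by the $\chi^2$ divergence and using Parseval's identity,
$$
\mathrm{KL}(f_\theta\,\|\,f_0)\le e^9\sum_{j\ge2}\binom nj\delta^{2j}\big(4\theta j3^{j-1}\big)^2\le C\theta^2\delta^4n(n-1).
$$
The last step uses $\binom nj\delta^{2j}\le n(n-1)\delta^4/j!$. This proves (19).

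*Total information.* The number $N$ of draws after time zero is binomial with parameters $T$ and $1/b$. Put $x=T\nu/b=T/q^\zeta$. The sum $\sum_i(n_i-1)_+$ is at most the number of nonempty draws after time zero. Hence
$$
\mathbb E\sum_i(n_i-1)_+\le x,\qquad
\mathbb E\sum_in_i(n_i-1)=\frac{\nu^2}m\,\mathbb E\{N(N+1)\}\le\frac{x^2+2\nu x}m .
$$
By the chain rule and data processing, $\mathrm{KL}(\overline{\mathbb P}_\theta\|\overline{\mathbb P}_0)\le C\theta^2$ when $x<1$. When $x\ge1$,
$$
\mathrm{KL}(\overline{\mathbb P}_\theta\,\|\,\overline{\mathbb P}_0)\le C\theta^2\min\{gx,\ g^2x^2/m\}.
$$
Take $\theta=c'\varrho$ for a small absolute constant $c'$. Since $m\ge p/\kappa$, the divergence is at most $1/8$ in both cases. By Pinsker's inequality, the total variation distance is at most $1/4$.

*Conclusion.* The target projections depend on the angle but not on the signs. Under every matching, the targets for the angles $0$ and $\theta$ contain a pair at operator distance at least $\sin\theta$. No output can therefore have $D_{\rm op}<(\sin\theta)/2$ for both angles.

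For one of the two angles, the event $D_{\rm op}\ge(\sin\theta)/2$ thus has probability at least $3/8$ under the mixture. Discarding the signs that violate the gap conditions removes at most $1/8$. Some admissible choice of signs therefore gives probability at least $1/4$. Finally, $D_F\ge D_{\rm op}$ when all $q_j=1$. ∎

### Proof of Theorem 3

By symmetry, let $q\ge p$, so that $T_0=q^{\zeta_2}\sqrt p$. If $T/T_0$ is bounded along a subsequence, then $\varrho$ is bounded away from zero along it. Theorem 2(iii) then excludes uniform consistency.

For sufficiency, apply Theorem 1(ii) with $\epsilon=1/T$. Let $M\to\infty$ be the ratio displayed in Theorem 3. Under Assumption 3, the choice of $L$ in Remark 2 gives $\eta=O(M^{-1/2})$.

Under Assumption 5, integrating the tail bound gives $\psi(L)\le CL^{1-r_2}$. Take $L=M^{1/2}q^{1/(r_2-1)}$. Then $\log(TpqL/\epsilon)=O\{\log(Tpq)\}$, and
$$
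\eta=O\big(M^{-1/4}+M^{-(r_2-1)/2}\big)\to0 .
$$
The same argument applies to $X_t^\top$, with $p$ and $q$ interchanged, because $p^{\zeta_2}\sqrt q\le T_0$. ∎
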